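# VoronoiCut: Private Counting and Heavy-Node Classification beyond Trees with Size-Independent Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The heavy nodes of a tree can be found privately with a margin that holds for all nodes with probability one, however many nodes and records there are. We determine which counting problems admit a guarantee of this kind. For every workload of counting queries with factorization norm $\gamma$, we give an $(\varepsilon,\delta)$-DP algorithm whose maximum error is $O(\gamma^2\log(1/\delta)/\varepsilon)$ with probability one. This bound is independent of the numbers of queries, records and domain elements, and is optimal in the worst case. For an arbitrary layered hierarchy of height $h$, the optimal classification margin lies between $\Omega_{\varepsilon,\delta}(\Gamma)$ and $\widetilde O_{\varepsilon,\delta}(\Gamma^2\sqrt{\log h})$, where $\Gamma$ is the largest factorization norm of an antichain. The same construction gives error $O(\gamma^2/\varepsilon)$ per query under pure DP. Our noise comes from the Voronoi cell of the lattice of integer queries.

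## 1 Introduction

Bao, Cormode, Xiao and Yu [1] classify the nodes of a tree of height $h$ against a threshold under differential privacy (DP), with margin $O_{\varepsilon,\delta}(\log\log h)$. Their guarantee covers all nodes at once, never fails, and does not deteriorate as the tree widens or the database grows. However, many hierarchies are not trees. In data cubes, itemset lattices and source–destination address hierarchies, a node has several parents, and nodes on the same level share records. Even a single level is then an arbitrary workload of counting queries.

The baseline for a workload $Q$ is correlated Gaussian noise. Its error on each query is proportional to the factorization norm $\gamma$ of the workload, and this is optimal [4, 5, 6]. Simultaneous accuracy comes from a union bound, which costs a factor $\sqrt{\log|Q|}$.

One remedy is to *clip the noise*, as the deterministic guards of [1, 2] do. This replaces $|Q|$ by the number of queries containing one record. That number is small in a tree but can be arbitrarily large even when $\gamma\le 2$.

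Another is to *decompose the workload into histograms* and release each with bounded noise. This removes all dependence on size, but the best general decomposition we know of uses $2^{\operatorname{poly}(\gamma)}$ histograms [12].

We therefore ask: *which workloads and hierarchies allow simultaneous accuracy independent of their size, and at what price?*

We show that the price is at most a squaring of $\gamma$.

- **Counting.** Every counting workload can be released with maximum error $O(\gamma^2\log(1/\delta)/\varepsilon)$, with probability one (Theorem 5.3). This is tight in all three parameters (Proposition 5.7).
- **Classification.** The optimal margin of every layered hierarchy is determined by the factorization norms of its antichains, up to a square and a factor $\widetilde O(\sqrt{\log h})$ (Theorems 5.4 and 5.6).
- **Pure DP.** Every counting workload has an $\varepsilon$-DP release with error $O(\gamma^2/\varepsilon)$ per query (Theorem 5.5). The quadratic gap between pure and approximate DP that Ghazi et al. [3] found on trees is thus the largest possible.

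Our analysis uses the fact that counts are integers, which Gaussian noise ignores. Integer queries form a lattice, and an optimal factorization gives this lattice a Euclidean norm. Noise from the Voronoi cell is small on all short lattice vectors by definition. Integrality then forces the cell to be wide in the direction of every record, which gives privacy.

## 2 Problem Formulation

### 2.1 Counting and Heavy Node Classification

**Workloads.** A database over a finite domain $X$ is a vector $D\in\mathbb N^X$ of any size. A *workload* is a public nonzero matrix $A\in\mathbb Z^{Q\times X}$, with rows $a_q$ and columns $b_x$. Its answers are $AD$. Counting queries are the case of $0/1$ entries.

**Definition 2.1 (Counting guarantee).** An algorithm with output $\widetilde c\in\mathbb R^Q$ has the $(E,\beta)$ counting guarantee if $\Pr[\|\widetilde c-AD\|_\infty\le E]\ge1-\beta$ for every $D$. Its *mRMSE* is $\sup_D\max_q\big(\mathbb E(\widetilde c_q-(AD)_q)^2\big)^{1/2}$.

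**Hierarchies.** A *hierarchy* $P$ of height $h$ has a finite node set $V$, divided into levels $1,\dots,h$. A node on level $i$ may have any number of parents, all on level $i-1$. Write $x\le u$ if $u$ is $x$ or an ancestor of $x$. Records may be placed at any node, and $c_u(D)=\sum_{x\le u}D_x$. On trees, this reduces to the leaf model of [1] by attaching an extra leaf to each node.

For $W\subseteq V$, let $A_W\in\{0,1\}^{W\times V}$ be the workload of the counts $c_u$, $u\in W$. An *antichain* is a set of pairwise incomparable nodes.

**Definition 2.2 (Classification guarantee [1]).** An algorithm has the $(E,\beta)$ classification guarantee at threshold $\tau$ if, for every $D$, it returns an ancestor-closed set $\widehat H$ of *Heavy* nodes such that, with probability at least $1-\beta$,
$$\{u:c_u(D)\ge\tau+E\}\subseteq\widehat H\subseteq\{u:c_u(D)\ge\tau-E\}.$$
The remaining nodes are *Light*.

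### 2.2 Differential Privacy

Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[Y\in O]\le e^\varepsilon\Pr[Y'\in O]+\delta$ for every event $O$, and vice versa. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs on $D$ and $D+e_x$ are $(\varepsilon,\delta)$-indistinguishable for all $D$ and $x$. Unless stated otherwise, $0<\varepsilon\le1$ and $0<\delta<1/10$. We use three standard facts [7].

- Indistinguishability implies total variation distance $d_{\rm TV}\le\varepsilon+\delta$.
- Outputs on databases that differ in $t$ records are $(t\varepsilon,\;e^{t\varepsilon}\delta/\varepsilon)$-indistinguishable.
- An adaptive composition of $L$ algorithms is $(\varepsilon,\delta)$-DP if each is $(\varepsilon_0,\delta_0)$-DP with
$$\varepsilon_0=\frac{\varepsilon}{\sqrt{8L\ln(2/\delta)}},\qquad \delta_0=\frac{\delta}{2L}.\tag{1}$$

### 2.3 Factorization Norms

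The *factorization norm* $\gamma_2(A)$ is the least $\gamma$ such that $A_{qx}=\langle u_q,v_x\rangle$ for some vectors with $\|u_q\|_2\le\gamma$ and $\|v_x\|_2\le1$. It is invariant under transposition and does not increase on submatrices. For a hierarchy, define
$$\Gamma(P)=\max\{\gamma_2(A_W):W\text{ is an antichain}\}.$$
Every tree has $\Gamma=1$, since incomparable nodes have no common descendant. We use two standard reformulations.

**Lemma 2.3.**

(i) There is a positive definite $G\in\mathbb R^{X\times X}$ with $G_{xx}\le1$ for all $x$ and $a_q^\top G^{-1}a_q\le2\gamma_2(A)^2$ for all $q$.

(ii) If $\Sigma\succeq b_xb_x^\top$ for all $x$, then $\gamma_2(A)^2\le\max_q\Sigma_{qq}$.

## 3 Size-Independent Counting

Earlier work falls into three groups.

**Trees.** Ghazi et al. [3] show that the optimal mRMSE on a complete binary tree is $\Theta(h/\varepsilon)$ under pure DP and $\Theta_{\varepsilon,\delta}(\sqrt h)$ under approximate DP. Lumberjack [2] classifies nodes by binary search over the levels, with deterministic margin $O_{\varepsilon,\delta}(\sqrt{\log h\log\log h})$. BetweenCut [1] improves this to $O_{\varepsilon,\delta}(\log\log h)$. Both use the fact that a record affects one node per level. We adopt their search order and label propagation.

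**General workloads.** The matrix mechanism [4] with an optimal factorization has mRMSE $O(\gamma_2\sqrt{\log(1/\delta)}/\varepsilon)$, and $\Omega(\gamma_2/\varepsilon)$ is necessary [6]. The geometric theory of [8, 9, 5] also treats maximum error and pure DP. Its comparisons between these notions lose factors polylogarithmic in $|Q|$ or $|X|$.

**Avoiding the union bound.** For $k$ arbitrary counting queries, Dagan and Kur [10] obtain maximum error $O(\sqrt{k\log(1/\delta)}/\varepsilon)$ with bounded noise, unless $\delta$ is very small. This bound does not adapt to the workload. Hambardzumyan, Hatami and Hatami [11] conjectured that a Boolean matrix with bounded $\gamma_2$ is a signed sum of boundedly many *blocky* matrices, which are histograms in our terms. Beke et al. [12] prove this with $2^{\operatorname{poly}(\gamma_2)}$ summands.

Uniform noise on a Voronoi cell is classical in quantization [13]. The geometry of these cells is also central to the reverse Minkowski theorem [14], which suggested our construction. We know of no earlier size-independent bound polynomial in $\gamma_2$ for either maximum error or pure DP.

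## 4 Our Algorithm

### 4.1 Building Blocks

**The cell of a workload.** Take $G$ from Lemma 2.3 and write $\|f\|^2=f^\top G^{-1}f$. Define
$$K(A)=\Big\{z\in\mathbb R^X:\ \langle f,z\rangle\le\tfrac12\|f\|^2\ \text{ for all }f\in\mathbb Z^X\Big\}.\tag{2}$$
Its image under $G$ is the Voronoi cell of $\mathbb Z^X$ in the norm $\|\cdot\|$. Hence $K(A)$ is a bounded, origin-symmetric polytope with nonempty interior. Note that (2) constrains every integer query, including those outside the workload.

For $z\in K(A)$, let $\ell_x(z)$ be the length of the chord of $K(A)$ through $z$ in direction $e_x$. All our upper bounds rest on the following lemma.

**Lemma 4.1 (Small answers and long chords).** Let $U$ be uniform on $K(A)$.

(i) Every $z\in K(A)$ satisfies $\|Az\|_\infty\le\gamma_2(A)^2$.

(ii) Every $x\in X$ satisfies $\mathbb E[1/\ell_x(U)]\le1$.

The intuition for (ii) is as follows. The translates $K(A)+G^{-1}f$, $f\in\mathbb Z^X$, tile space. Along a generic line in direction $e_x$, the coordinate $f_x$ of the current tile grows at average rate $G_{xx}\le1$. It rises by a positive integer whenever the tile changes. The line therefore changes tile at most once per unit length on average. The proof is in Appendix A.

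**Count release.** Summing a few independent points of the cell turns long chords into privacy.

> **Algorithm 1.** $\mathsf{VoronoiCount}(A,D,\varepsilon,\delta)$
>
> 1. Set $M=\lceil64\ln(3/\delta)\rceil$.
> 2. Draw $U_1,\dots,U_M$ independently and uniformly from $K(A)$.
> 3. Return $A\big(D+\frac{80}{\varepsilon}\sum_{i=1}^MU_i\big)$.

### 4.2 The VoronoiCut Algorithm

The classifier searches the levels in parallel, making one count release per round.

> **Algorithm 2.** $\mathsf{VoronoiCut}(P,D,\tau,\varepsilon,\delta)$
>
> 1. Set $L=\lceil\log_2(h+1)\rceil$ and take $\varepsilon_0,\delta_0$ from (1). All nodes start unlabeled.
> 2. For $j=L-1,\dots,0$:
>    - Let $W$ be the set of unlabeled nodes whose level is an odd multiple of $2^j$. Skip the round if $W$ is empty.
>    - Compute $\widetilde c=\mathsf{VoronoiCount}(A_W,D,\varepsilon_0,\delta_0)$.
>    - For each $u\in W$, label $u$ and its ancestors Heavy if $\widetilde c_u\ge\tau$. Otherwise label $u$ and its descendants Light.
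> 3. Return the Heavy nodes.

**Lemma 4.2 (Consistency and antichains).** In every execution, each set $W$ is an antichain and every node receives exactly one of the two labels. The Heavy set is ancestor-closed.

## 5 Privacy and Utility

We state the guarantees here and prove them in Appendices B and C.

### 5.1 Privacy Analysis

Fix a record $x$, and suppose that an observer learns every coordinate of every $U_i$ except the $x$-th. What remains hidden is a sum of independent uniform variables on chords. By Lemma 4.1, a constant fraction of these chords are long with high probability. Privacy thus reduces to a statement in one dimension.

**Lemma 5.1 (Sums of uniform variables).** Let $S$ be a sum of $m\ge1$ independent variables, each uniform on an interval of length at least $1/2$. Then $S$ and $S+\varepsilon/80$ are $(\varepsilon,2e^{-m/16})$-indistinguishable.

**Theorem 5.2 (Privacy).** Algorithms 1 and 2 are $(\varepsilon,\delta)$-DP.

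### 5.2 Utility Analysis

**Theorem 5.3 (Counting).** For every workload $A$, Algorithm 1 has the $(E,0)$ counting guarantee with
$$E=\frac{80\lceil64\ln(3/\delta)\rceil}{\varepsilon}\,\gamma_2(A)^2=O\!\left(\frac{\gamma_2(A)^2\log(1/\delta)}{\varepsilon}\right).$$

**Theorem 5.4 (Classification).** For every hierarchy $P$ and threshold $\tau$, Algorithm 2 has the $(E,0)$ classification guarantee with
$$E=O\!\left(\frac{\Gamma(P)^2}{\varepsilon}\sqrt{L\log(1/\delta)}\,\log\frac L\delta\right),\qquad L=\lceil\log_2(h+1)\rceil.$$

For pure DP we use the cell of the transposed workload. We choose noise for which the *gradient of the log-density* is uniform on $K(A^\top)$. The two parts of Lemma 4.1 then exchange roles: part (i) gives privacy and part (ii) gives accuracy.

**Theorem 5.5 (Pure DP).** For every workload $A$ and every $\varepsilon>0$, there is an unbiased $(\varepsilon,0)$-DP algorithm such that, for all $D$, $q$ and $r\ge1$,
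$$\Pr\Big[\,|\widetilde c_q-(AD)_q|\ge12r\,\gamma_2(A)^2/\varepsilon\Big]\le3^{-r}.$$
In particular, its mRMSE is $O(\gamma_2(A)^2/\varepsilon)$.

**Remark on time complexity.** To sample from $K(A)$, draw a uniform point of $[0,1)^X$, subtract its nearest integer vector in the norm $\|\cdot\|$, and apply $G^{-1}$. This requires solving a closest vector problem in dimension $|X|$. We do not claim polynomial running time for any of our algorithms.

### 5.3 Lower Bounds

Part (i) of the next theorem is essentially due to [6]. We include it because it follows from a step in the proof of part (ii).

**Theorem 5.6 (Every instance).** There is a universal $c>0$ such that the following hold whenever $\varepsilon+\delta\le c$ and $\beta\le c$.

(i) Every $(\varepsilon,\delta)$-DP algorithm for a workload $A$ has mRMSE at least $c\,\gamma_2(A)/(\varepsilon+\delta)$.

(ii) If a hierarchy $P$ admits, at every threshold, an $(\varepsilon,\delta)$-DP algorithm with the $(E,\beta)$ classification guarantee, then $E\ge c\,\Gamma(P)/(\varepsilon+\delta)$.

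**Proposition 5.7 (The square is necessary).** Let $k,t\ge1$ be integers with $t<\frac1\varepsilon\ln\frac{\varepsilon}{4\delta}$. There is a hierarchy of height two with $\Gamma^2\le\gamma_2(A_V)^2\le k+1$ on which every $(\varepsilon,\delta)$-DP algorithm with the $(E,1/3)$ classification guarantee at $\tau=kt/2$ has $E\ge kt/2$. The same bound holds for the $(E,1/3)$ counting guarantee.

For $\delta\le\varepsilon^2/100$, the largest admissible $t$ gives $E=\Omega(k\log(1/\delta)/\varepsilon)$. This matches Theorem 5.3.

### 5.4 Discussion and Comparison to Prior Work

**Table 1.** Maximum error for a counting workload with $\gamma=\gamma_2(A)$ in which each record affects at most $\Delta$ queries.

| Method | Failure probability | Error $O(\cdot)$ |
|---|---|---|
| Gaussian factorization [5, 6] | $\beta$ | $\varepsilon^{-1}\gamma\sqrt{\log(1/\delta)\log(\lvert Q\rvert/\beta)}$ |
| The same, clipped as in [1, 2] | $0$ | $\varepsilon^{-1}\gamma\sqrt{\log(1/\delta)\log(\Delta/\delta)}$ |
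| Histograms from [12] | $0$ | $\varepsilon^{-1}2^{\operatorname{poly}(\gamma)}\log(1/\delta)$ |
| Ours | $0$ | $\varepsilon^{-1}\gamma^2\log(1/\delta)$ |

**Size dependence.** Fix sufficiently small $\varepsilon$ and $\delta$. A class of workloads has uniformly bounded deterministic error if and only if $\gamma_2$ is bounded on the class. A class of hierarchies of bounded height has a uniformly bounded deterministic margin if and only if $\Gamma$ is bounded on it.

**Relation between error notions.** Let $\delta\le\varepsilon$ be small. Suppose that some $(\varepsilon,\delta)$-DP algorithm answers a workload with mRMSE $R$. Then $\gamma_2=O(\varepsilon R)$ by Theorem 5.6. The same workload therefore has deterministic maximum error $O(\varepsilon R^2\log(1/\delta))$, and mRMSE $O(\varepsilon R^2)$ under pure DP. Trees have $\gamma_2^2\le h$, so the lower bound $\Omega(h/\varepsilon)$ of [3, Theorem 5.1] shows that Theorem 5.5 is tight.

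**On integrality.** Divide the workload of Proposition 5.7 by $\sqrt{k+1}$. The resulting real matrix has $\gamma_2\le1$ and requires maximum error $\Omega(\sqrt k)$. Thus no function of $\gamma_2$ bounds the maximum error of real linear queries.

**Height dependence.** On trees, BetweenCut has a better dependence on $h$ than Theorem 5.4. Its margin cannot be extended even to records with two hierarchical attributes. Let $T\times T$ be the hierarchy on pairs of nodes of a tree $T$, where a parent is obtained by moving one coordinate up one level.

**Corollary 5.8 (Two attributes).** Let $T$ be the complete binary tree of height $h\ge3$, and fix sufficiently small $\varepsilon,\delta$. The least deterministic margin achievable at every threshold on $T\times T$ is between $\Omega(\sqrt h)$ and $O(\sqrt h\log^2h)$.

**Relation to discrepancy.** The hereditary discrepancy of $A$ is $O(\gamma_2(A)\sqrt{\log(2|Q|)})$ [15]. Appendix D combines Lemma 4.1 with a theorem of Guo, Fang and Lu [16] to obtain the bound $O(\gamma_2(A)^2)$ for every integer matrix.

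## 6 Conclusion

Simultaneous, probability-one, size-independent accuracy is available for every counting workload at the cost of squaring its factorization norm. The same cost suffices for pure DP, and antichains play the corresponding role for heavy-node classification. Two questions remain open. The first is whether these bounds can be attained in polynomial time. The second is whether every hierarchy has margin $\operatorname{poly}(\Gamma)\log\log h$ at fixed privacy parameters.

## A Proofs of Algorithmic Properties

**Proof of Lemma 2.3.** (i) Take an optimal factorization, and let $G_0$ be the Gram matrix of the vectors $v_x$. Set $G=(G_0+I)/2$. By Cauchy–Schwarz,
$$a_qa_q^\top\preceq\gamma_2(A)^2G_0\preceq2\gamma_2(A)^2G,$$
which gives the claim.

(ii) The hypothesis gives $b_x=\Sigma^{1/2}v_x$ with $\|v_x\|_2\le1$. Row $q$ of $\Sigma^{1/2}$ has squared norm $\Sigma_{qq}$. ∎

**Proof of Lemma 4.1.** Write $K=K(A)$. Part (i) follows by taking $f=\pm a_q$ in (2). We prove (ii).

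*Step 1: Opposite facets are translates.* Each facet of $K$ has the form
$$K_f=\{z\in K:\langle f,z\rangle=\tfrac12\|f\|^2\}$$
for a nonzero $f\in\mathbb Z^X$. This $f$ is unique, because distinct positive multiples of a vector define distinct hyperplanes. For $z\in K_f$ and $g\in\mathbb Z^X$,
$$\langle g,z-G^{-1}f\rangle=\langle g+f,z\rangle-\tfrac12\|f\|^2-g^\top G^{-1}f\le\tfrac12\|g+f\|^2-\tfrac12\|f\|^2-g^\top G^{-1}f=\tfrac12\|g\|^2,$$
with equality for $g=-f$. Thus $K_f-G^{-1}f\subseteq K_{-f}$. The same argument for $-f$ gives
$$K_{-f}=K_f-G^{-1}f.\tag{3}$$

Let $\mathcal F$ be the set of facet vectors $f$ with $f_x>0$, and put $w_f=\operatorname{area}(K_f)/\|f\|_2$.

*Step 2: The projection.* Let $\pi$ delete coordinate $x$. The sets $\pi(K_f)$, $f\in\mathcal F$, partition $\pi(K)$ up to measure zero. The outer unit normal of $K_f$ is $f/\|f\|_2$, so $\pi(K_f)$ has area $w_ff_x$. Integrating along chords,
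$$\mathbb E\frac1{\ell_x(U)}=\frac{\operatorname{area}(\pi(K))}{\operatorname{vol}(K)}=\frac1{\operatorname{vol}(K)}\sum_{f\in\mathcal F}w_ff_x.\tag{4}$$

*Step 3: The volume.* The vector field $z\mapsto(Gz)_x\,e_x$ has divergence $G_{xx}$. The divergence theorem and (3) give
$$G_{xx}\operatorname{vol}(K)=\sum_{f\in\mathcal F}\frac{f_x}{\|f\|_2}\left(\int_{K_f}(Gz)_x-\int_{K_{-f}}(Gz)_x\right)=\sum_{f\in\mathcal F}w_ff_x^2.\tag{5}$$
Each $f_x$ is an integer, so $f_x\le f_x^2$. Comparing (4) and (5) yields $\mathbb E[1/\ell_x(U)]\le G_{xx}\le1$. ∎

**Proof of Lemma 4.2.** We show by induction that, before round $j$:

- the Heavy set is ancestor-closed, the Light set is descendant-closed, and they are disjoint;
- every node whose level is a multiple of $2^{j+1}$ is labeled.

Both hold initially because $h<2^L$.

Suppose that $u<v$ both belong to $W$. Their levels are distinct odd multiples of $2^j$, so a multiple of $2^{j+1}$ lies between them. A path from $u$ to $v$ therefore contains a labeled node. If that node is Heavy then $v$ is labeled, and if it is Light then $u$ is labeled. Both are contradictions, so $W$ is an antichain.

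An unlabeled node has no Light ancestor and no Heavy descendant, so new labels agree with old ones. A conflict between two new labels would give distinct comparable nodes of $W$. The invariant is therefore preserved, and after round $0$ every node is labeled. ∎

## B Privacy and Utility Proofs

### B.1 Proofs for Privacy

**Proof of Lemma 5.1.** A uniform variable on an interval of length $\ell\ge1/2$ is the sum of a uniform variable on an interval of length $\ell/\lceil\ell\rceil\in[1/2,1]$ and an independent discrete variable. Adding independent noise is post-processing. We may therefore assume that the $i$-th summand is uniform on $[-r_i,r_i]$ with $1/4\le r_i\le1/2$.

Put $B=\sum_ir_i\in[m/4,m/2]$. The density $p$ of $S$ is even and log-concave, and $p\le2$. Since $\sum_ir_i^2\le B/2$, Hoeffding's inequality gives
$$\Pr[|S|>B/2]\le2e^{-B/4}\le2e^{-m/16}.\tag{6}$$
Each summand exceeds $3r_i/4$ with probability $1/8$. Hence
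$$8^{-m}\le\Pr[S\ge3B/4]\le p(3B/4)\,B/4,$$
and so $p(0)/p(3B/4)\le8^mm/4\le e^{5m/2}$.

The function $-\ln p$ is even and convex. Its Lipschitz constant on $[-5B/8,5B/8]$ is therefore at most $(5m/2)/(B/8)\le80$. Since $\varepsilon/80\le B/8$, we obtain
$$p(t)\le e^\varepsilon p(t\pm\varepsilon/80)\qquad\text{for }|t|\le B/2.$$
Together with (6), this proves both directions of indistinguishability. ∎

**Proof of Theorem 5.2.** Fix $x$ and let $S=\sum_iU_i$. For Algorithm 1 it suffices to show that $S$ and $S+(\varepsilon/80)e_x$ are $(\varepsilon,\delta)$-indistinguishable.

Condition on all coordinates of $U_1,\dots,U_M$ other than the $x$-th. The remaining coordinates are independent and uniform on intervals of lengths $\ell_x(U_i)$, and these lengths are determined by the conditioning. Let $m$ be the number of lengths that are at least $1/2$.

By Lemma 4.1 and Markov's inequality, each length is at least $1/2$ with probability at least $1/2$. Hoeffding's inequality gives $\Pr[m<M/4]\le e^{-M/8}$. When $m\ge M/4$, Lemma 5.1 and post-processing show that the two conditional laws are $(\varepsilon,2e^{-M/64})$-indistinguishable. Averaging over the conditioning gives the additive parameter
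$$e^{-M/8}+2e^{-M/64}\le\delta.$$

Algorithm 2 reads $D$ only through at most $L$ calls to Algorithm 1. Each workload $A_W$ is determined by earlier outputs, so (1) applies. ∎

### B.2 Proofs for Utility

**Proof of Theorem 5.3.** Apply Lemma 4.1(i) to each $U_i$ and use the triangle inequality. ∎

**Proof of Theorem 5.4.** By Lemma 4.2 and Theorem 5.3, every released count has error at most
$$E=80\lceil64\ln(3/\delta_0)\rceil\,\Gamma(P)^2/\varepsilon_0.$$
If $v$ is Heavy, some queried $u\le v$ has $\widetilde c_u\ge\tau$, so $c_v\ge c_u\ge\tau-E$. If $v$ is Light, some queried $u\ge v$ has $\widetilde c_u<\tau$, so $c_v\le c_u<\tau+E$. Substituting (1) gives the stated bound. ∎

### B.3 Proof for Pure DP

We use two published results. The idea of applying the second through the gradient map of a convex function is due to Klartag [19].

**Fact B.1 ([17, Theorem 1.1], with constant weight).** Let $K\subset\mathbb R^d$ be a convex body with barycenter $0$. There is a smooth convex $\phi:\mathbb R^d\to\mathbb R$ such that $\det\nabla^2\phi=\operatorname{vol}(K)e^{-\phi}$ and $\nabla\phi$ is a diffeomorphism onto the interior of $K$. It is unique up to translating its argument.

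**Fact B.2 ([18, Theorem 4.1]).** Let $Z$ have density $e^{-\phi}$, where $\phi$ is smooth and $\nabla^2\phi\succ0$. Every bounded smooth $F$ satisfies
$$\operatorname{Var}F(Z)\le\mathbb E\big[\nabla F(Z)^\top(\nabla^2\phi(Z))^{-1}\nabla F(Z)\big].$$

**Proof of Theorem 5.5.** Write $\gamma=\gamma_2(A)$. Apply Fact B.1 to $K=K(A^\top)\subset\mathbb R^Q$, and translate so that $\nabla\phi(0)=0$. Since $K=-K$, uniqueness implies that $\phi$ is even. By change of variables, $e^{-\phi}$ is a probability density. If $Z$ has this density, then $U=\nabla\phi(Z)$ is uniform on $K$. The algorithm returns
$$\widetilde c=AD+(\gamma^2/\varepsilon)Z.$$

*Privacy.* Lemma 4.1(i) for $A^\top$ gives $|\langle b_x,\nabla\phi(z)\rangle|\le\gamma^2$ for all $x$ and $z$. Shifting $z$ by $\varepsilon b_x/\gamma^2$ therefore changes $\phi$ by at most $\varepsilon$. This proves $(\varepsilon,0)$-DP.

*Accuracy.* Let $T$ be the inverse of $\nabla\phi$. Then $Z=T(U)$, and
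$$\partial_qT_q(U)=\big((\nabla^2\phi(Z))^{-1}\big)_{qq}>0.$$
Set $g(t)=12\tanh(t/12)$. This function is odd, with $0\le g'\le1$ and $|g|\le12$. Fact B.2 gives
$$\mathbb E\,g(Z_q)^2\le\mathbb E\big[g'(T_q(U))^2\,\partial_qT_q(U)\big]\le\mathbb E\big[\partial_q(g\circ T_q)(U)\big].$$
The last integrand is nonnegative and integrates to at most $24$ on each chord in direction $e_q$. By Lemma 4.1(ii),
$$\mathbb E\,g(Z_q)^2\le24\,\mathbb E[1/\ell_q(U)]\le24.$$
As $g(12)^2>72$, we get $\Pr[|Z_q|\ge12]\le1/3$.

Since $Z$ has a log-concave density, the function $t\mapsto2\Pr[Z_q\ge t]$ is log-concave. It equals $1$ at $0$ and is at most $1/3$ at $12$. It is therefore at most $3^{-r}$ at $12r$ for $r\ge1$. Symmetry of $Z$ gives the two-sided tail bound and unbiasedness. ∎

## C Proofs of the Lower Bounds

Call a random vector $N\in\mathbb R^Q$ an *$\eta$-mask* for $A$ if $d_{\rm TV}(N,N+b_x)\le\eta$ for every column $b_x$. The next lemma is a version of the covariance argument in [6]. The averaging over databases that follows it goes back to [9].

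**Lemma C.1.** If $N$ is an $\eta$-mask and $0<\eta\le1/2$, then $\max_q(\mathbb EN_q^2)^{1/2}\ge\gamma_2(A)/(24\eta)$.

**Proof.** We may assume that $N$ has a finite covariance matrix $\Sigma$. Put $j=\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$, so that $d_{\rm TV}(N,N+jb_x)\le1/2$.

Fix a vector $\theta$ and let $s^2=\theta^\top\Sigma\theta$. By Chebyshev's inequality, $\langle\theta,N\rangle$ lies within $3s$ of its mean with probability at least $8/9$. If $j|\langle\theta,b_x\rangle|>6s$, the distance above would be at least $7/9$. Hence $|\langle\theta,b_x\rangle|\le24\eta s$ for every $\theta$. That is, $b_xb_x^\top\preceq(24\eta)^2\Sigma$, and Lemma 2.3(ii) applies. ∎

**Proof of Theorem 5.6.** Take $c=10^{-12}$, and put $\eta=\varepsilon+\delta$ and $J=\lceil1/\eta\rceil$.

(i) Let $\mathcal A$ be the algorithm. Draw $D$ uniformly from $\{0,\dots,J-1\}^X$ and set $N=\mathcal A(D)-AD$. Replacing $D$ by $D+e_x$ changes its law by $1/J\le\eta$ in total variation. So $N+b_x$ is within $\eta$ of $\mathcal A(D+e_x)-AD$, which is within $\eta$ of $N$ by privacy. Thus $N$ is a $2\eta$-mask, and Lemma C.1 gives mRMSE at least $\gamma_2(A)/(48\eta)$.

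(ii) Let $W$ be an antichain attaining $\Gamma(P)$, and put $A=A_W$. The columns indexed by $W$ form an identity matrix. We use the classifier to shrink a mask, and compare the result with Lemma C.1.

*Step 1: A stable sign test.* Fix an integer $\tau>J|V|+E$. Given $w\in\mathbb R^W$, draw $z$ uniformly from $\{0,\dots,J-1\}^{V\setminus W}$ and extend it by zero on $W$. Form $D(w,z)$ from $z$ by placing
$$\big(\tau+\lfloor w_u\rfloor-(Az)_u\big)_+$$
records at each $u\in W$. The count of $u$ is then $\max\{\tau+\lfloor w_u\rfloor,(Az)_u\}$. Run the classifier, and let $\sigma(w)\in\{\pm1\}^W$ record its labels, with $+1$ for Heavy.

Since $(Az)_u<\tau-E$, whenever $|w_u|\ge E+1$ we have $\sigma_u(w)=\operatorname{sign}(w_u)$ with probability at least $1-\beta$. Moreover,
$$d_{\rm TV}\big(\sigma(w),\sigma(w+b_x)\big)\le2\eta\qquad\text{for all }w\text{ and }x.\tag{7}$$
For $x\in W$, this holds because $D(w,z)$ and $D(w+b_x,z)$ are equal or neighboring. For $x\notin W$, it follows from $D(w+b_x,z+e_x)=D(w,z)+e_x$ and $d_{\rm TV}(z,z+e_x)\le\eta$.

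*Step 2: Binary search on a mask.* Put $\rho=\Gamma(P)/\eta$. Take an optimal factorization of $A$ and a standard Gaussian vector $g$, and set $N^0_q=\langle u_q,g\rangle/\eta$. Each coordinate has standard deviation at most $\rho$. Adding $b_x$ to $N^0$ amounts to shifting $g$ by $\eta v_x$, so $N^0$ is an $\eta$-mask.

With $R=20\rho$ and fresh randomness in each test, define
$$N^i=N^{i-1}-2^{-i}R\,\sigma(N^{i-1}),\qquad i=1,\dots,20.$$
By (7), $N^i+b_x$ is within $2\eta$ of
$$(N^{i-1}+b_x)-2^{-i}R\,\sigma(N^{i-1}+b_x).$$
The latter is within $d_{\rm TV}(N^{i-1}+b_x,N^{i-1})$ of $N^i$. By induction, $N^{20}$ is a $41\eta$-mask.

*Step 3: The size of the final mask.* Fix $u\in W$ and let $\xi=(|N^0_u|-R)_+$. The Gaussian density gives $\mathbb E\xi^2\le\rho^2e^{-200}$. Except with probability $20\beta$, every test with $|N^{i-1}_u|\ge E+1$ returns the correct sign at $u$. In that case, induction gives
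$$|N^i_u|\le2^{-i}R+E+1+\xi.$$
In all cases $|N^{20}_u|\le2R+\xi$. Consequently,
$$\big(\mathbb E(N^{20}_u)^2\big)^{1/2}\le E+1+\rho\big(20\cdot2^{-20}+e^{-100}+40\sqrt{20\beta}\big)\le E+1+\frac{\rho}{2000}.$$
By Lemma C.1, the left side is at least $\rho/984$ for some $u$. Hence $E+1\ge\rho/2000$. Since $\Gamma(P)\ge1$, we have $\rho\ge4000$, and so $E\ge\rho/4000$. ∎

**Proof of Proposition 5.7.** Take $n\ge\max\{8k,2k\varepsilon/\delta\}$ nodes on level two. On level one, put one common parent for each $k$-subset of them. Each row of $A_V$ has at most $k+1$ ones, so $\gamma_2(A_V)^2\le k+1$.

Suppose that $E<kt/2$. For $\xi\in\{0,1\}^n$, place $t\xi_x$ records at lower node $x$. With probability at least $2/3$, every $k$-set on which $\xi$ is zero is labeled Light, and every $k$-set on which $\xi$ is one is labeled Heavy. A counting algorithm gives such labels by comparing its answers with $kt/2$.

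From the labels alone, choose a vector $\widehat\xi$ having these two properties, or an arbitrary vector if none exists. On success, $\widehat\xi$ and $\xi$ differ in fewer than $2k$ positions. Otherwise they would differ in the same direction on some $k$-set, which would need both labels.

Draw $\xi$ and a position $x$ independently and uniformly. Consider the event that $\widehat\xi$ differs from $\xi$ in fewer than $2k$ positions and $\widehat\xi_x=\xi_x$. On input $t\xi$, its probability is at least $\frac23(1-2k/n)\ge\frac12$.

Now use the input $t\xi'$, where $\xi'$ is $\xi$ with bit $x$ flipped. The event implies that $x$ is one of at most $2k$ positions where $\widehat\xi$ and $\xi'$ differ. Since $x$ is independent of $(\xi',\widehat\xi)$, this has probability at most $2k/n\le\delta/\varepsilon$.

The two inputs differ in $t$ records, so $\frac12\le2e^{t\varepsilon}\delta/\varepsilon$. This contradicts the assumption on $t$. ∎

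**Proof of Corollary 5.8.** Put $k=h-1$, and give the root of $T$ depth zero. The pairs whose depths sum to $k$ form an antichain of size $h2^k$. Let $A$ be its workload, restricted to the $4^k$ columns indexed by pairs of leaves. Each row has $2^k$ ones, so
$$A^\top A=2^k\sum_{i=0}^k\Pi_i.$$
Here $\Pi_i$ is the orthogonal projection onto functions of the first $i$ bits of the first leaf and the first $k-i$ bits of the second.

These projections are diagonal in the Walsh basis. For each $i$, at least $2^{k-2}$ Walsh characters have $i$ and $k-i$ as the last bits they use in the two leaves, where $0$ means that no bit is used. These characters lie in the range of $\Pi_i$ and are distinct for different $i$. Thus $A$ has at least $h2^{k-2}$ singular values of size at least $2^{k/2}$.

Every $m\times n$ matrix satisfies $\gamma_2(A)\ge\|A\|_{\rm tr}/\sqrt{mn}$ [15]. Therefore
$$\Gamma(T\times T)\ge\frac{h2^{k-2}\,2^{k/2}}{\sqrt{h2^k\,4^k}}=\frac{\sqrt h}{4},$$
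and Theorem 5.6(ii) gives the lower bound.

For the upper bound, fix the depth of the first coordinate. The corresponding nodes form copies of $T$, and each record affects at most one copy. Run BetweenCut on every copy, with the parameters (1) for $L=h$. Its deterministic margin is
$$O\big(\varepsilon_0^{-1}\log(1/\delta_0)\,(\log(1/\delta_0)+\log\log h)\big)=O_{\varepsilon,\delta}(\sqrt h\log^2h)$$
by [1]. Compose over the $h$ depths and return the ancestor closure of all Heavy nodes. ∎

## D From Private Counting to Discrepancy

The *discrepancy* of $A$ is $\min_{\chi\in\{\pm1\}^X}\|A\chi\|_\infty$. Its *hereditary discrepancy* is the maximum discrepancy of a column submatrix. We use the following result, which holds for any Euclidean norm by a linear change of variables.

**Fact D.1 ([16, Corollary 2.3]).** Let $C\subset\mathbb R^d$ be bounded, open, convex and origin-symmetric, and let $|\cdot|$ be a Euclidean norm. Suppose that a Lipschitz probability density $\rho$ vanishes outside $C$ and satisfies $\int|\partial_v\rho|\le|v|$ for all $v$. Then every finite family of vectors of norm at most $1/3$ has a signed sum in $C$.

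**Theorem D.2.** Every integer matrix $A$ has hereditary discrepancy at most $675\,\gamma_2(A)^2$.

The exponent is optimal. The family of all subsets of an $n$-element set has $\gamma_2^2\le n$ and discrepancy at least $n/2$.

**Proof.** Since $\gamma_2$ does not increase on submatrices, it suffices to bound the discrepancy of a nonzero $A$. Let $\rho$ be the density of a sum of five independent uniform points of $K=K(A)$. It is Lipschitz and vanishes outside the interior of $5K$. We bound the diagonal of its Fisher information matrix
$$F=\int\frac{\nabla\rho\,\nabla\rho^\top}{\rho}.$$

Fix $x$ and condition on all other coordinates of the five points. Let $\ell$ be the median of the five chord lengths. By subdividing intervals as in Lemma 5.1, the $x$-th coordinate of the sum can be written as three independent uniform variables on intervals of lengths in $[\ell/2,\ell]$, plus independent noise.

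Let $p$ be the density of the sum of these three variables. Its derivative is $16/\ell^3$-Lipschitz, and its support has length at most $3\ell$. A nonnegative function on $\mathbb R$ with $\Lambda$-Lipschitz derivative satisfies $(p')^2\le2\Lambda p$. Hence $\int(p')^2/p\le96/\ell^2$.

Fisher information is convex and does not increase when independent noise is added, so $F_{xx}\le96\,\mathbb E\ell^{-2}$. The event $1/\ell>t$ requires three chords shorter than $1/t$. By Lemma 4.1(ii), it has probability at most $10t^{-3}$. Therefore $\mathbb E\ell^{-2}\le21$ and $F_{xx}<45^2$.

The matrix $F$ is positive definite because $\rho$ has compact support. Put $|v|^2=v^\top Fv$. Cauchy–Schwarz gives $\int|\partial_v\rho|\le|v|$, and the vectors $e_x/135$ have norm at most $1/3$. Fact D.1 yields a sign vector $\chi\in675K$. By Lemma 4.1(i), $\|A\chi\|_\infty\le675\,\gamma_2(A)^2$. ∎
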